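# Reproducible sampling from diffusion models in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two diffusion models that receive the same random seed need not produce the same sample, even when the laws of their trajectories are close. We construct a sampler for which they do, with high probability. It uses a model only by evaluating it, and it reproduces the model's law up to any prescribed total variation error. For any two models with $M$ Gaussian steps in $\mathbb R^d$, a common seed gives *identical* trajectories except with probability $O(M^\eta\,\mathrm h)$, where $\mathrm h$ is the Hellinger distance between the two path laws. The running time is polynomial in $M$ and $d$ for every fixed $\eta>0$. The bound is free of the dimension, needs no regularity of the data or the networks, and is optimal up to the factor $M^\eta$. Standard polynomial-time couplings lose a factor $\sqrt{Md}$. As an application, we obtain an efficiently computable seed-to-sample map that is nearly Lipschitz in the $1$-Wasserstein distance over all bounded targets.

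## 1 Introduction

A generative model is used as a function from seeds to samples. When the model is retrained, compressed or fine-tuned, one would like this function to change about as little as the generated distribution does. Outputs could then be reproduced from their seeds, and a difference between two outputs would reflect a real difference between the models.

Diffusion models often behave this way in experiments: networks trained on disjoint datasets send the same noise to similar images (Kadkhodaie et al., 2024; Zhang et al., 2024). The available guarantees require substantial structure. Wang, Zavatone-Veth and Pehlevan (2026) analyze linear denoisers. Chewi, Pooladian and Zhang (2025) and Chewi, Eichinger and Pooladian (2026) prove stability of the probability flow map when one target is regular enough for its flow map to be Lipschitz. For general targets, Grönwall's inequality gives constants that are exponential in the inverse of the final noise variance.

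The same question can be asked of every way of using the seed. If computation is ignored, it is answered by *correlated sampling*: all probability measures on a space can be sampled from one seed so that any two samples differ with probability at most twice the total variation distance (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007; see Angel and Spinka, 2019, for dominated families on general spaces). The method is rejection sampling from a fixed proposal, which takes exponential time on the trajectories of a diffusion model.

The efficient alternative applies correlated sampling to one coordinate of one step at a time. The chances of disagreement then add up over all $Md$ coordinates, whereas the distance between the path laws grows only like the square root of their number. This loses a factor $\sqrt{Md}$, and the loss increases as the discretization is refined. The problem we address is whether an efficient sampler can avoid it.

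### Contributions

We show that it can. For every $\eta\in(0,1]$, we construct a sampler $\mathsf S$ such that any two $M$-step models $f$ and $g$, with path laws $\mathsf P_f$ and $\mathsf P_g$, satisfy

$$
\mathbb P\big(\mathsf S(f)\neq \mathsf S(g)\big)\le 33\,M^{\eta}\,\mathrm h(\mathsf P_f,\mathsf P_g).
$$

Each run sees only its own model and the seed. To sample with total variation error $\delta$, it makes $\delta^{-1}(2M)^{O(1/\sqrt\eta)}$ model evaluations in expectation, and its other work is polynomial in $d$. In quasi-polynomial time, the factor $M^\eta$ becomes a constant. We derive three consequences.

1. Two networks with small denoising error generate identical samples with high probability, for any bounded data distribution (Corollary 4.5).
2. The Hellinger distance can be replaced by $\mathrm{TV}\log(e/\mathrm{TV})$. The sampler is therefore nearly optimal for every individual pair of models (Theorem 4.6).
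3. For targets in the unit ball and accuracy $\gamma$, a multiscale version is Lipschitz in $W_1$, up to an additive error of order $\gamma$, with constant of order $\sqrt d\,(d/\gamma)^\eta$. The factor $\sqrt d$ is necessary (Theorem 4.7 and Proposition 4.8).

The sampler builds a short weighted list of trajectories and selects one only at the end. The candidate trajectories are determined by the seed, and the model determines their weights. To keep the list short, we use a randomized thinning rule that increases squared Hellinger distances by a factor of only $1+\eta$. We arrange the thinnings in a binary tree, so that each step is affected by logarithmically many of them.

These results concern a new way of using the seed. They make no claim about the usual implementation with shared Gaussian increments.

**Outline.** Section 2 sets up the problem and Section 3 defines the sampler. Section 4 states the guarantees and explains how they fit together. The appendices contain the remaining proofs.

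### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The squared Hellinger distance is $\mathrm h^2(P,Q)=\frac12\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. We use the same formula for nonnegative sequences, whatever their sums. For probability measures, $\mathrm h^2\le\mathrm{TV}\le\sqrt2\,\mathrm h$ and $\mathrm h^2\le\mathrm{KL}/2$. The torus $\mathbb T$ is $[0,1)$ with addition modulo one. The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants that depend only on $\eta$.

### 1.1 Related work

**On the stability of transport maps.** The closest result for diffusion models is that of Chewi, Eichinger and Pooladian (2026), who obtain nearly Lipschitz dependence on the target in $W_2$ under the regularity condition mentioned above. For Brenier maps from a uniform source on a convex body, Hölder stability holds for all bounded targets (Delalande and Mérigot, 2023), and the sharp exponent from $W_2$ to $L^2$ is $1/3$ (OpenAI, 2026). Charikar (2002) and Li and Anantharam (2019) couple many measures at once, with small distortion of transport costs, by using correlated sampling at a sequence of scales. Section 4.3 follows this strategy. Their constructions need the masses of cells or balls, while ours needs only a denoiser.

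**On correlated sampling.** Couplings applied one token at a time are used in parallel and speculative sampling (Anari, Gao and Rubinstein, 2024; Daliri, Musco and Suresh, 2024). The cost of correlated sampling is a recognized obstacle in replicable learning (Bun et al., 2023; Hopkins et al., 2024). The gain from coupling many coordinates jointly underlies the work of Raz (2008) and Barak et al. (2008) on parallel repetition, and the spherical cubes of Kindler et al. (2008). From that literature we take the use of Hellinger distance and the squared-sine profile. Those couplings are not computationally efficient in high dimension.

**On the ingredients of the construction.** Unbiased pruning and recursive combination of weighted samples are standard in sequential Monte Carlo (Fearnhead and Clifford, 2003; Naesseth, Lindsten and Schön, 2015; Lindsten et al., 2017). The binary tree is the merge-and-reduce scheme that goes back to Bentley and Saxe (1980). It limits the accumulation of error as it does in private continual counting (Dwork et al., 2010). Our one-dimensional building block is a smooth version of the layered multishift coupler of Wilson (2000). What is new, to our knowledge, is that pruning can be made almost isometric in Hellinger distance, and that this yields an efficient coupling of entire trajectories.

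## 2 Background

### 2.1 Diffusion models as Gaussian chains

Fix a noise schedule $\sigma_1,\dots,\sigma_M>0$. A *model* is a sequence $f=(f_1,\dots,f_M)$ of Borel maps $f_i:(\mathbb R^d)^{i-1}\to\mathbb R^d$, with $f_1$ constant. Its path law $\mathsf P_f$ is the law of

$$
X_i=f_i(X_{<i})+\sigma_iZ_i,\qquad i=1,\dots,M, \tag{1}
$$

where the $Z_i$ are independent standard Gaussian vectors. This covers DDPM with a fixed variance schedule (Ho, Jain and Abbeel, 2020) and Euler–Maruyama schemes for diffusions with isotropic additive noise. All models that we compare share the schedule. After dividing $X_i$ by $\sigma_i$, we may assume $\sigma_i=1$ when constructing and analyzing the sampler.

For the applications, we use the stochastic localization parametrization of diffusion models (Montanari, 2023). Let $Y\sim\mu$ take values in $\mathbb B$, let $B$ be an independent Brownian motion, and set $X^\star_t=tY+B_t$. The *denoiser* is $m^\mu_t(x)=\mathbb E[Y\mid X^\star_t=x]$. On the grid $t_i=i\Delta$, an estimate $\hat m$ defines the model

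$$
f_i(x_{<i})=x_{i-1}+\Delta\,\hat m_{t_{i-1}}(x_{i-1}),\qquad x_0=0,\qquad\sigma_i^2=\Delta. \tag{2}
$$

Its excess denoising loss is

$$
\mathcal E(\hat m)=\Delta\sum_{i=0}^{M-1}\mathbb E\big\|\hat m_{t_i}(X^\star_{t_i})-m^\mu_{t_i}(X^\star_{t_i})\big\|^2 .
$$

Let $\mathsf P^\star_\mu$ be the law of $(X^\star_{t_1},\dots,X^\star_{t_M})$. The usual Girsanov argument (Chen et al., 2023; Benton et al., 2024), recalled in Appendix C, gives

$$
\mathrm{KL}(\mathsf P_\mu^\star\,\|\,\mathsf P_f)\le\tfrac12\big(\mathcal E(\hat m)+\Delta\big). \tag{3}
$$

### 2.2 Seeded samplers

A *seed* is a sequence of independent uniform variables. A sampler reads a finite prefix of the seed, evaluates the maps $f_i$ at points of its choice, and returns a trajectory. Probabilities involving several models always refer to a common seed.

We count model evaluations and exact operations on real numbers, including rounding and elementary functions. We do not analyze finite precision.

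A sampler that commits to its output sequentially cannot reach our bound. Suppose that, given the past of both runs, each run draws its next scalar coordinate from the prescribed conditional law. Take $f\equiv0$, and let every coordinate of every $g_i$ equal $1/(Md)$. Each coordinate then differs with conditional probability at least a constant times $1/(Md)$, so the trajectories differ with constant probability. Yet $\mathrm h(\mathsf P_f,\mathsf P_g)\le(8Md)^{-1/2}$.

If the sampler commits to a whole step at a time, shifts of norm $1/M$ show in the same way that it loses a factor $\sqrt M$. This holds even with unlimited computation within each step.

## 3 Proposed sampler: merging and thinning

### 3.1 From samples to sketches

Let $(P_\theta)$ be a family of probability measures on a Euclidean space. A *sketch* of the family consists of a uniform seed $\omega\in\mathbb T^r$, points $\xi_a(\omega)$, and weights $w^\theta_a(\omega)\in[0,1]$, indexed by *labels* $a\in\mathbb Z$, such that

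$$
\mathbb E\sum_aw_a^\theta\,\delta_{\xi_a}=P_\theta\qquad\text{for every }\theta. \tag{4}
$$

The points do not depend on $\theta$. Computing the sketch at $\theta$ means listing the triples $(a,\xi_a,w^\theta_a)$ with positive weight. We say that the sketch has

- *cap* $b\le1$ if $w_a^\theta\le b$ always;
- *size* $s$ if $\mathbb E\,\#\{a:w^\theta_a>0\}\le s$;
- *variance* $v$ if $\operatorname{Var}(\sum_aw^\theta_a)\le v$;
- *distortion* $\kappa$ if $\mathbb E\,\mathrm h^2(w^\theta,w^{\theta'})\le\kappa\,\mathrm h^2(P_\theta,P_{\theta'})$.

Each bound must hold for all parameter values.

To combine labels, fix a bijection $\langle\cdot,\cdot\rangle:\mathbb Z^2\to\mathbb Z$ of quadratic growth that is computable in $O(1)$ operations. We will nest it $O(\log(2Md))$ times, so the number of digits in a label grows only by a polynomial factor.

To attach randomness to labels, take independent uniform $\alpha,\beta\in\mathbb T^r$. The variables $\alpha+a\beta$, $a\in\mathbb Z$, are uniform and pairwise independent. Indeed, $\alpha+a\beta$ is independent of $\beta$, and $(a'-a)\beta$ is uniform when $a'\ne a$.

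**Merging.** Suppose that $P_\theta(\mathrm dy,\mathrm dz)=P^1_\theta(\mathrm dy)P^2_{\theta,y}(\mathrm dz)$, and that we have sketches of $(P^1_\theta)$ and $(P^2_{\theta,y})$. Run the first with seed $\omega$. For each label $a$, run the second with parameter $(\theta,\xi^1_a)$ and a seed $\omega_a$. Give the label $\langle a,a'\rangle$ the point and weight

$$
\big(\xi_a^1(\omega),\,\xi^2_{a'}(\omega_a)\big),\qquad w^{1,\theta}_a(\omega)\;w^{2,(\theta,\xi^1_a)}_{a'}(\omega_a). \tag{5}
$$

A *sequential merge* uses $\omega_a=\alpha+a\beta$, with fresh $\alpha,\beta$. If the second family does not involve $y$, a *product merge* uses $\omega_a=\alpha$ for all $a$, so that the second sketch is computed only once.

**Proposition 3.1 (Merging).** *Suppose both sketches have cap $b$, size $s$, variance $v$ and distortion $\kappa$. Then (5) is a sketch of $(P_\theta)$ with cap $b$, size $s^2$ and distortion $\kappa$. Its variance is $2v$ for a sequential merge and $(1+v)^2-1$ for a product merge.*

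**Thinning.** Merging preserves distortion but squares the size. The usual way to reduce the size keeps an atom of weight $w$ with probability $w/b$ and gives it weight $b$. For two nearby weights, this produces an expected squared Hellinger distance of order $|w-w'|$ instead of $|w-w'|^2/w$. We therefore let atoms fade in and out over a wide range of scales.

For a *window* $K\ge2$, define the probability density

$$
p(u)=\frac{2}{Ku}\sin^2\!\Big(\frac{\pi\log u}{K}\Big)\quad\text{for }1\le u\le e^K,\qquad p(u)=0\quad\text{otherwise}.
$$

Given a sketch with cap $b$, set $U_a=\alpha+a\beta\in\mathbb T$ with fresh $\alpha,\beta$. Give the label $\langle a,j\rangle$ the point $\xi_a$ and the weight

$$
\tilde w_{\langle a,j\rangle}=b\;p\Big(\frac{b\,(j+U_a)}{w_a}\Big), \tag{6}
$$

interpreted as zero when $w_a=0$. We call this operation $(b,K)$*-thinning*.

**Proposition 3.2 (Thinning).** *Suppose a sketch has cap $b$, size $s$, variance $v$ and distortion $\kappa$. Its $(b,K)$-thinning is a sketch of the same family with*

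$$
\text{cap } b,\qquad\text{size } e^K/b,\qquad\text{variance } v+3b,\qquad\text{distortion }\kappa\,(1+4\pi^2/K^2).
$$

*The thinning takes $O(s+e^K/b)$ operations in expectation.*

Both propositions are proved in Appendix A.

### 3.2 Defining the sampler

Fix $\eta\in(0,1]$ and $\delta\in(0,1/2]$, and let $L=\lceil\log_2M\rceil$. We pad the model with independent standard Gaussian coordinates and steps, so that $d$ is a power of two and there are $2^L$ steps. The padding is discarded from the output and does not change distances between models.

**One coordinate.** Let $N=8d$ and $k(u)=\frac{15}{16}(1-u^2)_+^2$. From the seed, generate a uniform $U\in\mathbb T$ and, independently, the norm $R$ of a standard Gaussian vector in $\mathbb R^7$. We sketch the family $(\mathcal N(m,1))_{m\in\mathbb R}$ by

$$
\xi_a=\frac{R\,(a+U)}{N},\qquad w^m_a=\frac1N\,k\Big(\frac{\xi_a-m}{R}\Big). \tag{7}
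$$

**One step.** Place the $d$ coordinates at the leaves of a balanced binary tree, with independent copies of (7). At each internal node, take the product merge of the two children and apply $(1/N,K_0)$-thinning, where $K_0=2\pi\sqrt{\log_2(2d)}$. We call the sketch at the root the *Gaussian sketch*.

**A trajectory.** Let $K=2\pi/\sqrt\eta$. We define a sketch $\mathcal K_\ell$ of the family of all models with $2^\ell$ steps.

- $\mathcal K_0$ is the $(1,K)$-thinning of the Gaussian sketch.
- $\mathcal K_{\ell+1}$ is the $(1,K)$-thinning of the sequential merge of two copies of $\mathcal K_\ell$.

The recursion is valid because the second half of a model, with the first half of the trajectory fixed, is again a model.

> **Algorithm 1: the sampler $\mathsf S(f)$.** Set $\lambda=\delta/(7\cdot2^L)$. Repeat the following trial, using a new block of the seed each time.
>
> 1. Compute $\mathcal K_L$ at $f$.
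> 2. Read fresh $\alpha,\beta\in\mathbb T$ and form $\mathcal C=\{a:(\alpha+a\beta\bmod1)<\lambda w_a^f\}$.
> 3. If $\mathcal C$ consists of a single label $a$, return $\xi_a$.

The blocks of the seed have a fixed length that does not depend on $f$.

**Remark 3.3 (Locality).** For a fixed seed, the weight $w^f_a$ depends on $f$ only through the values $f_i((\xi_a)_{<i})$ along the trajectory $\xi_a$. This holds for $\mathcal K_0$ and is preserved by (5) and (6).

## 4 Main results and proof sketch

We first bound the probability of disagreement in Hellinger distance. We then pass to total variation and to Wasserstein distance. Proofs not given here are in Appendix B.

### 4.1 Hellinger analysis

**Theorem 4.1 (Reproducible sampling).** *For all $M,d\ge1$, $\eta\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm 1 has the following properties.*

1. *For every model $f$, $\operatorname{Law}(\mathsf S(f))\le\mathsf P_f/(1-\delta)$ as measures. In particular, $\mathrm{TV}(\operatorname{Law}(\mathsf S(f)),\mathsf P_f)\le\delta$.*
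2. *For all models $f$ and $g$,*
$$
\mathbb P\big(\mathsf S(f)\ne\mathsf S(g)\big)\le33\,M^\eta\,\mathrm h(\mathsf P_f,\mathsf P_g).
$$
3. *The expected number of model evaluations is at most $\delta^{-1}(2M)^{C/\sqrt\eta}$. The expected numbers of other operations and of seed entries read are at most $\delta^{-1}(2M)^{C/\sqrt\eta}\,d^{3+o(1)}$.*

Taking $\eta=1/\log(4M)$ bounds the disagreement by $90\,\mathrm h(\mathsf P_f,\mathsf P_g)$, at a cost of $\delta^{-1}\exp(C\log^{3/2}(4M))\,d^{3+o(1)}$.

Conversely, any sampler with total variation error $\delta$ disagrees with probability at least $\mathrm{TV}(\mathsf P_f,\mathsf P_g)-2\delta$. For constant $f$ and $g$, the total variation and Hellinger distances have the same order. The dependence on $\mathrm h$ therefore cannot be improved.

The proof follows the parameters of the sketches through the construction. Within one step, product merges have additive cost. We can therefore afford the wide window $K_0$, which keeps the distortion bounded in $d$.

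**Proposition 4.2.** *The Gaussian sketch of $(\mathcal N(m,I_d))_{m\in\mathbb R^d}$ has variance $1$ and distortion $3e$. It uses $O(d)$ seed entries and $d^{3+o(1)}$ operations in expectation.*

Across steps, each level of the recursion multiplies the cost by about $e^K$ and the distortion by $1+4\pi^2/K^2$. This is the source of the trade-off in $\eta$.

**Proposition 4.3.** *The sketch $\mathcal K_L$ has variance $7\cdot2^L-3$ and distortion $33M^{2\eta}$. In expectation, it uses at most $(2M)^{C/\sqrt\eta}$ evaluations and $(2M)^{C/\sqrt\eta}d^{3+o(1)}$ operations. Its seed has $O(3^Ld)$ entries.*

The last ingredient turns a sketch into a sample.

**Proposition 4.4.** *The expected number of trials in Algorithm 1 is at most $2/\lambda$, and $\operatorname{Law}(\mathsf S(f))\le\mathsf P_f/(1-\delta)$. Moreover,*

$$
\mathbb P\big(\mathsf S(f)\neq\mathsf S(g)\big)\le2\,\mathbb E\sum_a|w_a^f-w_a^g|.
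$$

*Proof of Theorem 4.1.* Parts 1 and 3 follow from Propositions 4.3 and 4.4 and Wald's identity. We prove a localized form of part 2, which we will need again.

Let $A$ be a Borel set of trajectories such that $f_i(x_{<i})=g_i(x_{<i})$ for all $i$ and all $x\notin A$. The two densities agree outside $A$, so $\mathsf P_f(A)=\mathsf P_g(A)$. By Remark 3.3, $w^f_a=w^g_a$ whenever $\xi_a\notin A$. With $\kappa=33M^{2\eta}$, the Cauchy–Schwarz inequality and (4) give

$$
\mathbb E\sum_a|w_a^f-w_a^g|\le\big(2\,\mathbb E\,\mathrm h^2(w^f,w^g)\big)^{1/2}\Big(2\,\mathbb E\sum_{a:\,\xi_a\in A}(w_a^f+w_a^g)\Big)^{1/2}\le2\sqrt{2\kappa\,\mathsf P_f(A)}\;\mathrm h(\mathsf P_f,\mathsf P_g).
$$

Since $4\sqrt{66}<33$, Proposition 4.4 yields

$$
\mathbb P\big(\mathsf S(f)\neq\mathsf S(g)\big)\le33\,M^\eta\,\mathrm h(\mathsf P_f,\mathsf P_g)\sqrt{\mathsf P_f(A)}. \tag{8}
$$

Part 2 is the case in which $A$ is the whole space. ∎

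The theorem converts a bound on the training loss into a guarantee for individual seeds.

**Corollary 4.5 (Separately trained networks).** *Let $\mu$ be any probability measure on $\mathbb B$. Let $\hat m$ and $\hat m'$ be random denoisers, jointly independent of the seed, whose expected excess losses are at most $\varepsilon^2$. Their models (2) satisfy*

$$
\mathbb P\big(\mathsf S(f)\ne\mathsf S(f')\big)\le33\,M^\eta\sqrt{\varepsilon^2+\Delta}.
$$

*Proof.* By (3) and Jensen's inequality, $\mathbb E\,\mathrm h(\mathsf P^\star_\mu,\mathsf P_f)\le\frac12\sqrt{\varepsilon^2+\Delta}$, and likewise for $f'$. Apply the triangle inequality, and then Theorem 4.1 conditionally on the networks. ∎

**Remark (Autoregressive models).** A probability vector on a finite alphabet is a sketch of itself, with variance $0$ and distortion $1$. Using it in place of the Gaussian sketch proves Theorem 4.1 for autoregressive models of length $M$. The factor $d^{3+o(1)}$ is then replaced by the size of the alphabet.

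**Remark (Replicable mean estimation).** The case $M=1$ is already useful. Let $\bar Y$ be the mean of $n$ observations with covariance at most $I_d$, and apply $\mathsf S$ with $\delta=1/2$ to $\mathcal N(\bar Y,\frac{\epsilon^2}{4d}I_d)$. The mean squared error is at most $2d/n+\epsilon^2/2$. Runs on two independent datasets differ with probability at most $33d/(\epsilon\sqrt n)$. Thus $n=O(d^2/(\rho\epsilon)^2)$ observations give accuracy $\epsilon$ and disagreement probability $\rho$, with polynomially many arithmetic operations. Hopkins et al. (2024) reach this order of sample size through isoperimetric tilings, for which they had no efficient construction.

### 4.2 Completing the results: total variation

The Hellinger distance can be as large as the square root of the total variation distance. This happens when two models differ substantially on a rare set of trajectories. The same sampler adapts to that situation.

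**Theorem 4.6.** *Let $f$ and $g$ be models of the form (1), and let $\tau=\mathrm{TV}(\mathsf P_f,\mathsf P_g)$. Then*

$$
\tau-2\delta\le\mathbb P\big(\mathsf S(f)\ne\mathsf S(g)\big)\le C\,M^\eta\,\tau\log(e/\tau).
$$

The proof connects $f$ to $g$ through about $\log(1/\tau)$ hybrid models. Each hybrid switches from $f$ to $g$ when their accumulated discrepancy crosses a threshold. We apply (8) to consecutive hybrids, and a martingale inequality bounds the probability of each crossing.

### 4.3 Application: Wasserstein stability for arbitrary targets

When two runs of Algorithm 1 disagree, their outputs may be far apart. To control the distance, we run the algorithm separately on the time intervals $[0,1],[1,2],[2,4],\dots$. Two targets at distance $W_1$ first disagree near time $t$ with probability at most about $\sqrt t\,W_1$. Their common past then keeps the outputs within about $\sqrt{d/t}$ of each other. Each scale therefore contributes about $\sqrt d\,W_1$.

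**Theorem 4.7.** *Let $\eta,\gamma\in(0,1]$ and $D=2d/\gamma$. There is a seeded sampler which, given evaluation access to the denoiser of a probability measure $\mu$ on $\mathbb B$, returns a point $\mathsf T_\mu\in\mathbb B$ after at most $D^{C/\sqrt\eta}$ evaluations and operations in expectation. For all $\mu,\nu$ on $\mathbb B$,*

$$
W_1(\operatorname{Law}(\mathsf T_\mu),\mu)\le\gamma,\qquad\mathbb E\|\mathsf T_\mu-\mathsf T_\nu\|\le C_\eta\Big(D^\eta\sqrt d\;W_1(\mu,\nu)+\gamma\Big).
$$

Neither target needs a density or a connected support. Only the factor $D^\eta$ could be improved, even with unlimited computation. This follows from the quotient construction of Khot and Naor (2006).

**Proposition 4.8.** *Let $d$ be sufficiently large. Suppose that random vectors $(\mathsf T_\mu)$ on a common probability space satisfy*

$$
W_1(\operatorname{Law}(\mathsf T_\mu),\mu)\le\tfrac1{100},\qquad\mathbb E\|\mathsf T_\mu-\mathsf T_\nu\|\le\Lambda W_1(\mu,\nu)+\tfrac1{100}
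$$

*for all $\mu,\nu$ on $\mathbb B$. Then $\Lambda\ge\sqrt d/50$.*

## 5 Conclusion

Diffusion models with close path laws can be made to return identical samples, in polynomial time and with a probability that does not deteriorate with the dimension. The guarantee comes from the way the seed is used, so it places no regularity requirement on the data or the network. Three questions remain.

**A constant factor in polynomial time.** We obtain the factor $M^\eta$ in polynomial time, and a constant factor only in quasi-polynomial time. We do not know whether this trade-off is necessary.

**Exact sampling.** Our output has total variation error $\delta$, at a cost proportional to $1/\delta$. An exact sampler with the same stability would be preferable.

**Practical cost.** The degree of our polynomial is large. It would be useful to know how much of the factor $\sqrt{Md}$ can be removed with a number of evaluations nearly linear in $M$.

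## Appendix A. Operations on sketches

Throughout, $w$ and $w'$ denote the weights at two parameter values, computed from the same seed. The weights in our construction are jointly measurable in the seed and the conditioning variables, since they are given by explicit formulas.

### A.1 Merging

**Lemma A.1.** *Suppose the weights $w,w'$ satisfy (4) for $P,P'$, with the same points. For every bounded measurable $F\ge0$,*

$$
\mathbb E\sum_a\sqrt{w_aw'_a}\,F(\xi_a)\le\int F\sqrt{\mathrm dP\,\mathrm dP'}.
$$

*Proof.* Let $q,q'$ be the densities of $P,P'$ with respect to $P+P'$, and set $u=\sqrt{(q'+\epsilon)/(q+\epsilon)}$. We have $2\sqrt{w_aw_a'}\le u(\xi_a)w_a+w'_a/u(\xi_a)$. By (4), the left side of the claim is at most

$$
\frac12\int F\,(uq+q'/u)\,\mathrm d(P+P')\le\int F\sqrt{(q+\epsilon)(q'+\epsilon)}\,\mathrm d(P+P').
$$

Let $\epsilon\downarrow0$. ∎

*Proof of Proposition 3.1.* In both kinds of merge, each $\omega_a$ is uniform and independent of $\omega$. Conditioning on $\omega$ proves (4) and the size bound. The cap is $b^2\le b$.

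In a product merge, the total weight is a product of two independent variables of mean one. Its second moment is therefore at most $(1+v)^2$.

In a sequential merge, the total weight is $\sum_aw^1_aG_a$, where $G_a$ is the total weight of the second sketch at label $a$. Given $\omega$, the $G_a$ are pairwise independent, with mean one and variance at most $v$. The total variance is thus at most $v+v\,\mathbb E\sum_a(w^1_a)^2\le2v$.

It remains to bound the distortion. Put $H(y)=\mathrm h^2(P^2_{\theta,y},P^2_{\theta',y})$. Factoring the Hellinger affinity gives the chain rule

$$
\mathrm h^2(P_\theta,P_{\theta'})=\mathrm h^2(P^1_\theta,P^1_{\theta'})+\int H\sqrt{\mathrm dP^1_\theta\,\mathrm dP^1_{\theta'}}. \tag{9}
$$

Every sketch has expected total weight one, so $\mathbb E\,\mathrm h^2(w,w')=1-\mathbb E\sum_a\sqrt{w_aw'_a}$. Given $\omega$, the second sketch at label $a$ therefore has expected affinity at least $1-\kappa H(\xi^1_a)$. Hence the merged weights satisfy

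$$
\begin{aligned}
\mathbb E\,\mathrm h^2(w,w')&\le1-\mathbb E\sum_a\sqrt{w_a^{1,\theta}w_a^{1,\theta'}}\,\big(1-\kappa H(\xi_a^1)\big)\\
&\le\kappa\,\mathrm h^2(P^1_\theta,P^1_{\theta'})+\kappa\int H\sqrt{\mathrm dP^1_\theta\,\mathrm dP^1_{\theta'}},
\end{aligned}
$$

where the last step uses Lemma A.1. Now apply (9). ∎

### A.2 Thinning

*Proof of Proposition 3.2.* Condition on the seed of the original sketch. We repeatedly use the identity $\mathbb E\sum_jF(j+U_a)=\int_{\mathbb R}F$, valid for measurable $F\ge0$.

*Mean, cap and size.* The copies of label $a$ have expected total weight $\int b\,p(bu/w_a)\,\mathrm du=w_a$, which proves (4). The cap is $b$ because $p\le2/K\le1$.

A copy has positive weight exactly when $w_a/b<j+U_a<e^Kw_a/b$. There are at most $e^Kw_a/b$ such integers $j$ in expectation, and they form an interval that can be listed directly. Summing over $a$ and taking expectations gives the size and the cost.

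*Variance.* The arguments of $p$ in (6) are spaced $b/w_a\ge1$ apart. Among those in $[1,e^K]$, the $i$th smallest is at least $i$. Consequently,

$$
\sum_j\tilde w_{\langle a,j\rangle}\le\frac{2b}K\sum_{1\le i\le e^K}\frac1i\le\frac{2b(1+K)}K\le3b.
$$

The sum on the left has mean $w_a$, so its variance is at most $3bw_a$. By pairwise independence of the $U_a$, the total weight has conditional variance at most $3b\sum_aw_a$. The law of total variance gives the bound $v+3b$.

*Distortion.* Let $\phi(r)=\sqrt{2/K}\,\sin(\pi r/K)\mathbf 1_{[0,K]}(r)$. This function is absolutely continuous, with $\|\phi\|_{L^2}=1$ and $\|\phi'\|_{L^2}=\pi/K$. Therefore

$$
\int\phi(r)\phi(r+z)\,\mathrm dr=1-\tfrac12\|\phi-\phi(\cdot+z)\|_{L^2}^2\ge1-\frac{\pi^2z^2}{2K^2}.
$$

Fix $a$ with $w_a,w'_a>0$, and let $z=\log(w_a/w'_a)$. For $u>0$, we have $b\,p(bu/w_a)=(w_a/u)\,\phi(\log(bu/w_a))^2$. The substitution $r=\log(bu/w_a)$ gives

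$$
\mathbb E\sum_j\sqrt{\tilde w_{\langle a,j\rangle}\tilde w'_{\langle a,j\rangle}}=\sqrt{w_aw'_a}\int\phi(r)\phi(r+z)\,\mathrm dr\ge\sqrt{w_aw'_a}\Big(1-\frac{\pi^2z^2}{2K^2}\Big).
$$

Moreover,

$$
\big(\sqrt{w_a}-\sqrt{w'_a}\big)^2=4\sqrt{w_aw'_a}\,\sinh^2(z/4)\ge\sqrt{w_aw'_a}\;z^2/4.
$$

Since the expected total weights of the copies are $w_a$ and $w'_a$, these two inequalities imply

$$
\mathbb E\sum_j\Big(\sqrt{\tilde w_{\langle a,j\rangle}}-\sqrt{\tilde w'_{\langle a,j\rangle}}\Big)^2\le\Big(1+\frac{4\pi^2}{K^2}\Big)\big(\sqrt{w_a}-\sqrt{w'_a}\big)^2.
$$

If one of the two weights vanishes, the left side equals the other weight and the inequality still holds. Sum over $a$ and take expectations. ∎

## Appendix B. Proofs for Section 4

### B.1 Hellinger analysis

*Proof of Proposition 4.2.* We first check the one-dimensional sketch (7). The first coordinate of a uniform point on the unit sphere of $\mathbb R^7$ has density $k$. Multiplying it by $R$ gives a standard Gaussian variable. Given $R$, the expected measure in (7) has density $R^{-1}k((x-m)/R)$, so averaging over $R$ proves (4).

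The cap is $b=1/N$ and the size is $2N$. The total weight is a Riemann sum for $\int k=1$ with mesh $1/N$. Since $k$ has total variation less than $2$, this sum is within $2/N$ of one. Its variance is at most $4/N^2\le b$.

We have $\|(\sqrt k)'\|_{L^2}^2=5/2$ and $\mathbb ER^{-2}=1/5$. Writing $z=m-m'$,

$$
\mathbb E\,\mathrm h^2(w^m,w^{m'})=\tfrac12\,\mathbb E\big\|\sqrt k-\sqrt k(\cdot+z/R)\big\|_{L^2}^2\le\min\{1,z^2/4\}\le3\big(1-e^{-z^2/8}\big).
$$

The last expression equals $3\,\mathrm h^2(\mathcal N(m,1),\mathcal N(m',1))$. So (7) has distortion $3$.

Now apply Propositions 3.1 and 3.2 at each of the $\log_2d$ levels. The distortion at the root is at most

$$
3\big(1+1/\log_2(2d)\big)^{\log_2d}\le3e.
$$

Let $v_\ell$ be the variance bound at height $\ell$, and put $y_\ell=\log(1+v_\ell)$. Then $y_0\le b$ and $y_{\ell+1}\le2y_\ell+3b$. At the root, $y_\ell\le4bd=1/2$, so the variance is less than one.

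Each thinned list has size at most $Ne^{K_0}$. Storing a merged point as a pair of pointers, each of the $d-1$ internal nodes costs $O(N^2e^{2K_0})$ operations. Writing out the points at the root costs $O(dNe^{K_0})$. The total is $O(d^3e^{2K_0})=d^{3+o(1)}$. Each node uses $O(1)$ seed entries. ∎

*Proof of Proposition 4.3.* Our choice of $K$ gives $4\pi^2/K^2=\eta$. Every $\mathcal K_\ell$ has cap $1$ and size $e^K$. By Propositions 3.1, 3.2 and 4.2, we may take

$$
v_0=4,\quad v_{\ell+1}=2v_\ell+3,\qquad\kappa_0=3e(1+\eta),\quad\kappa_{\ell+1}=(1+\eta)\kappa_\ell.
$$

Thus $v_L=7\cdot2^L-3$. Since $L\le1+\log_2M$,

$$
\kappa_L\le12e\,(1+\eta)^{\log_2M}\le33M^{2\eta}.
$$

The seed lengths satisfy $r_0=O(d)$ and $r_{\ell+1}=3r_\ell+2$, so $r_\ell=O(3^\ell d)$.

Computing $\mathcal K_{\ell+1}$ requires one call to $\mathcal K_\ell$ for the first half, and one more call for each atom that it returns. The seed of each later call is uniform and independent of the first call. The expected number of evaluations therefore grows by a factor of at most $1+e^K$ per level, starting from one.

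Similarly, the worst-case expected numbers of operations satisfy

$$
c_0\le d^{3+o(1)}+Ce^Kd,\qquad c_{\ell+1}\le(1+e^K)c_\ell+Ce^{2K}3^\ell d.
$$

Assembling the argument of an evaluation takes a further $O(Md)$ operations. These bounds prove the claim, because $e^{CK(L+1)}\le(2M)^{C'/\sqrt\eta}$. ∎

*Proof of Proposition 4.4.* Consider one trial. Given the sketch, the events $\{a\in\mathcal C\}$ are pairwise independent and have probabilities $\lambda w_a^f$. Let $\pi(A)$ be the probability that the trial returns a point of $A$, and let $\pi_0$ be its total probability of returning. A union bound and (4) give $\pi(A)\le\lambda\mathsf P_f(A)$.

For every integer $n\ge0$, we have $\mathbf 1\{n=1\}\ge n-n(n-1)$. Applying this to $n=|\mathcal C|$ and using Proposition 4.3,

$$
\pi_0\ge\lambda-\lambda^2\,\mathbb E\Big(\sum_aw_a^f\Big)^2\ge\lambda-7\cdot2^L\lambda^2=\lambda(1-\delta).
$$

The output has law $\pi/\pi_0\le\mathsf P_f/(1-\delta)$. The number $I$ of trials has mean $1/\pi_0\le2/\lambda$.

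The runs on $f$ and $g$ return the same point unless their sets $\mathcal C$ differ in some trial $i\le I$. Here we use that the points $\xi_a$ do not depend on the model. In a given trial, the sets differ with probability at most $\lambda\,\mathbb E\sum_a|w^f_a-w^g_a|$. The event $\{I\ge i\}$ is independent of trial $i$. Summing over $i$ bounds the probability of disagreement by $\mathbb E[I]\cdot\lambda\,\mathbb E\sum_a|w^f_a-w^g_a|$. ∎

### B.2 Total variation

*Proof of Theorem 4.6.* The lower bound follows from the coupling inequality and Theorem 4.1. For the upper bound we may assume $\tau>0$, since Theorem 4.1 covers $\tau=0$. Recall that $\sigma_i=1$, and define

$$
V_i(x)=\sum_{l\le i}\|f_l(x_{<l})-g_l(x_{<l})\|^2,\qquad A_r=\{x:V_M(x)>r^2\}.
$$

Lemma C.1 shows that $\mathsf P_f(A_r)\le8\tau/r$ for $0<r\le1$.

The function $V_i$ depends only on $x_{<i}$. For $r\in[0,\infty]$, we can therefore define a model by

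$$
f^r_i=\begin{cases}f_i&\text{if }V_i\le r^2,\\ g_i&\text{otherwise.}\end{cases}
$$

Then $f^0=g$ and $f^\infty=f$.

Let $r<r'$. The models $f$, $f^r$ and $f^{r'}$ agree along every trajectory outside $A_r$. In particular, they give $A_r$ the same probability, and

$$
\mathrm h^2(\mathsf P_{f^r},\mathsf P_{f^{r'}})\le\mathrm{TV}(\mathsf P_{f^r},\mathsf P_{f^{r'}})\le\mathsf P_f(A_r).
$$

If $r'<\infty$, the chain rule for relative entropy also gives

$$
\mathrm{KL}(\mathsf P_{f^r}\|\mathsf P_{f^{r'}})=\frac12\,\mathbb E_{\mathsf P_{f^r}}\sum_i\|f_i-g_i\|^2\,\mathbf 1\{r^2<V_i\le r'^2\}\le\frac{r'^2}2\,\mathsf P_f(A_r).
$$

Using $\mathrm h^2\le\mathrm{KL}/2$ and applying (8) with $A=A_r$, we obtain

$$
\mathbb P\big(\mathsf S(f^r)\ne\mathsf S(f^{r'})\big)\le33M^\eta\,\min\{1,r'/2\}\;\mathsf P_f(A_r).
$$

Let $J=\lfloor\log_2(1/\tau)\rfloor$, and sum this bound over consecutive terms of the sequence $0,\tau,2\tau,\dots,2^J\tau,\infty$. Since $1/2<2^J\tau\le1$, the result is

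$$
\mathbb P\big(\mathsf S(f)\ne\mathsf S(g)\big)\le33M^\eta\big(\tau/2+8J\tau+16\tau\big).\qquad∎
$$

### B.3 Wasserstein stability

*Proof of Theorem 4.7.* Choose $T=2^J\in[D^2,2D^2)$, and set

$$
\epsilon=D^{-3},\qquad\Delta=1/\lceil D^6\rceil,\qquad\delta=\frac{\epsilon}{2(J+1)}.
$$

Let $\mathsf P_\mu$ be the law of the model (2) with $\hat m=m^\mu$, run until time $T$. It has at most $4D^8$ steps.

Put $s_{-1}=0$ and $s_j=2^j$ for $0\le j\le J$. On each block $(s_{j-1},s_j]$, run Algorithm 1 with parameters $\eta/16$ and $\delta$, starting from the endpoint of the preceding block. The blocks use disjoint, interleaved subsequences of the seed. Call the resulting trajectory $X^\mu$ and its law $\mathsf Q_\mu$. Return the Euclidean projection $\mathsf T_\mu$ of $X^\mu_T/T$ onto $\mathbb B$. The cost bound follows from Theorem 4.1.

*Accuracy.* Theorem 4.1, inequality (3) and Pinsker's inequality give

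$$
\mathrm{TV}(\mathsf Q_\mu,\mathsf P_\mu)\le\epsilon/2,\qquad\mathrm{TV}(\mathsf P_\mu,\mathsf P^\star_\mu)\le\epsilon/2. \tag{10}
$$

Since $\mathbb E\|X^\star_T/T-Y\|\le\sqrt{d/T}$, we conclude that $W_1(\operatorname{Law}(\mathsf T_\mu),\mu)\le\sqrt{d/T}+2\epsilon\le\gamma$.

*The first disagreement.* Write $W_1=W_1(\mu,\nu)$ and $\ell=\log(1/\epsilon)$. On $[0,s]$, Brownian motions with constant drifts $y$ and $y'$ are at total variation distance at most $\sqrt s\,\|y-y'\|/2$. Integrating over an optimal coupling of $\mu$ and $\nu$, and using (10), we find that the restrictions of $\mathsf P_\mu$ and $\mathsf P_\nu$ to $[0,s_j]$ are at distance at most $\sqrt{s_j}\,W_1/2+\epsilon$.

Let $\tau_j$ be the total variation distance between the two models on block $j$, viewed as a function of a common past. The expected distance between conditional laws is at most twice the distance between the joint laws. Together with (10), this gives

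$$
\mathbb E_{\mathsf Q_\mu}\tau_j\le\sqrt{s_j}\,W_1+3\epsilon.
$$

Let $E_j$ be the event that $X^\mu$ and $X^\nu$ first differ in block $j$. Apply Theorem 4.6 conditionally on the preceding blocks, and use the tangent-line bound $\tau\log(e/\tau)\le\ell\tau+\epsilon$. This yields

$$
\mathbb P(E_j)\le CD^{\eta/2}\,\ell\,\big(\sqrt{s_j}\,W_1+\epsilon\big). \tag{11}
$$

*The distance after a disagreement.* Let $\rho=\sqrt d+\sqrt{2\ell}$. The vector $X^\star_{s_j}/s_j-X^\star_T/T$ is centered Gaussian with covariance $(1/s_j-1/T)I_d$. By Gaussian concentration, its norm exceeds $\rho/\sqrt{s_j}$ with probability at most $\epsilon$. By (10), outside an event of probability $2(J+2)\epsilon$, both $X=X^\mu$ and $X=X^\nu$ satisfy

$$
\|X_{s_j}/s_j-X_T/T\|\le\rho/\sqrt{s_j}\qquad\text{for all }0\le j\le J.
$$

Suppose these inequalities hold and $E_j$ occurs. If $j\ge1$, the trajectories agree at $s_{j-1}$, so

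$$
\|\mathsf T_\mu-\mathsf T_\nu\|\le2\rho/\sqrt{s_{j-1}}\le3\rho/\sqrt{s_j}.
$$

The last bound also holds for $j=0$, because both outputs lie in $\mathbb B$. Summing with (11),

$$
\mathbb E\|\mathsf T_\mu-\mathsf T_\nu\|\le CD^{\eta/2}\ell\rho\,(J+1)(W_1+\epsilon)+4(J+2)\epsilon\le C_\eta D^\eta\sqrt d\,(W_1+\epsilon).
$$

Finally, $D^\eta\sqrt d\,\epsilon\le1/D\le\gamma$. ∎

*Proof of Proposition 4.8.* A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. For large $d$, the Gilbert–Varshamov bound therefore provides a subspace $H\subseteq\mathbb F_2^d$ with $|H|\le2^{d/2}$ such that every nonzero vector of $H^\perp$ has weight at least $d/10$. Identify $\mathbb F_2^d$ with $\{\pm d^{-1/2}\}^d\subset\mathbb B$, and let $\mu_x$ be uniform on the coset $x+H$.

The semimetric $\varrho(x,y)=\mathbb E\|\mathsf T_{\mu_x}-\mathsf T_{\mu_y}\|$ embeds in $L^1$. Hence $\varrho(x,y)=\|F(x)-F(y)\|^2$ for some Hilbert-valued function $F$. This function is constant on cosets of $H$, so its Fourier transform is supported on $H^\perp$. For independent uniform $x,y\in\mathbb F_2^d$ and $i\in\{1,\dots,d\}$, Parseval's identity gives

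$$
\mathbb E\varrho(x,y)=2\sum_{u\ne0}\|\hat F(u)\|^2\le20\sum_u\frac{|u|}d\|\hat F(u)\|^2=5\,\mathbb E\varrho(x,x+e_i)\le\frac{10\Lambda}{\sqrt d}+0.05,
$$

where we used $W_1(\mu_x,\mu_{x+e_i})\le2/\sqrt d$.

On the other hand, the cosets of $x$ and $y$ are within Hamming distance $d/10$ with probability at most $2^{-0.03d}\le1/2$. When they are not, $W_1(\mu_x,\mu_y)\ge2/\sqrt{10}>0.6$. Thus $\mathbb E\varrho(x,y)\ge0.3-0.02$, and $\Lambda\ge0.023\sqrt d$. ∎

## Appendix C. Technical lemmas

**Lemma C.1.** *In the notation of Appendix B.2, $\mathsf P_f(V_M>r^2)\le8\tau/r$ for $0<r\le1$.*

*Proof.* This is the classical weak-type argument for the quadratic variation of a continuous martingale. Generate $X\sim\mathsf P_f$ using $Z_i=B_i-B_{i-1}$, where $B$ is a Brownian motion. Set $u_t=(g_i-f_i)(X_{<i})$ for $t\in(i-1,i]$, and let

$$
G_t=\exp\Big(\int_0^tu_s\cdot\mathrm dB_s-\frac12\int_0^t\|u_s\|^2\,\mathrm ds\Big).
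$$

On each unit interval, $u$ is constant given the past. Hence $G$ is a continuous martingale. Moreover, $G_M=(\mathrm d\mathsf P_g/\mathrm d\mathsf P_f)(X)$, so $\mathbb E|G_M-1|=2\tau$.

Let $S=M\wedge\inf\{t:|G_t-1|=r/2\}$. Optional stopping gives $\mathbb E|G_S-1|\le2\tau$, and therefore $\mathbb P(S<M)\le4\tau/r$. Up to time $S$ we have $G_t\ge1/2$, so Itô's isometry yields

$$
\frac14\,\mathbb E\int_0^S\|u_t\|^2\,\mathrm dt\le\mathbb E(G_S-1)^2\le\frac r2\,\mathbb E|G_S-1|\le r\tau.
$$

On $\{S=M\}$, the integral equals $V_M(X)$. Markov's inequality gives $\mathbb P(S=M,\,V_M>r^2)\le4\tau/r$. Adding the two bounds proves the lemma. ∎

*Proof of (3).* The process $m_t=m^\mu_t(X_t^\star)=\mathbb E[Y\mid X^\star_{[0,t]}]$ is a martingale with values in $\mathbb B$. It is the drift of $X^\star$ in its own filtration. The model (2) is the restriction to the grid of the process with drift $\hat m_{t_i}(X_{t_i})$ on $(t_i,t_{i+1}]$. By Girsanov's theorem, data processing and orthogonality of martingale increments,

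$$
2\,\mathrm{KL}(\mathsf P^\star_\mu\|\mathsf P_f)\le\sum_{i=0}^{M-1}\int_{t_i}^{t_{i+1}}\mathbb E\|m_t-\hat m_{t_i}(X^\star_{t_i})\|^2\,\mathrm dt\le\mathcal E(\hat m)+\Delta\sum_{i=0}^{M-1}\mathbb E\|m_{t_{i+1}}-m_{t_i}\|^2.
$$

The last sum is at most $\mathbb E\|m_{t_M}\|^2\le1$. ∎
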